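# A Shape-Independent Approximation Ratio for Two-Dimensional Bin Packing of Fat Polygons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-dimensional bin packing when the items are polygons, with or without rotations, and the bins may not be enlarged. Our main result is an asymptotic approximation ratio of $1+\ln 4+\epsilon$, where $1+\ln 4<2.387$, in two settings. The first is fat convex polygons in square bins. The second is connected polygons that satisfy a cone condition with an obtuse angle, in any fixed polygonal bin; these items may be non-convex and may have holes. In both settings the items can have arbitrary sizes, arbitrarily many vertices and pairwise different shapes. The fatness parameters are fixed constants that affect the running time and the additive term, but not the ratio.

The proof rounds large items to $O(1)$ shapes at the loss of a factor 4. For non-convex items this rests on the Four Color Theorem, and we show that under translations no rounding to $O(1)$ shapes loses less. We also show that in the second setting, again under translations, no ratio below $1+1/e$ holds for all bins and parameters unless P=NP.

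**Keywords:** Bin Packing, Irregular Shapes, Configuration LP, Planar Graphs, Approximation Algorithms.

## 1 Introduction

In two-dimensional bin packing, a set of planar pieces must be placed without overlap in as few copies of a bin $B$ as possible. Most of the theory concerns rectangles, whereas the parts cut from metal, cloth or leather are usually irregular. In this paper a *piece* is a connected closed polygon with rational vertices, possibly with holes. The bin is a fixed rational polygon, and each piece fits in it. Our algorithms cover three variants: pieces may be (i) translated only, (ii) also rotated by multiples of 90 degrees, or (iii) also rotated arbitrarily.

An algorithm has *asymptotic approximation ratio* $\alpha$ if it always uses at most $\alpha\cdot\mathrm{Opt}+O(1)$ bins. For fat pieces, a ratio that depends on the fatness is easy to obtain from area bounds and set cover. Such a ratio grows without bound as the pieces become thinner or more intricate. We ask whether an absolute constant is possible.

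**Related previous work.** Fernandez de la Vega and Lueker [13] obtained an asymptotic approximation scheme (APTAS) in one dimension by rounding items to $O(1)$ sizes. Squares also admit an APTAS, but rectangles do not unless P=NP [3], even when they are fat [9]. Jansen and Prädel [16] rounded rectangles to $O(1)$ types at the loss of a factor $3/2$. Bansal and Khan [4] showed that such a rounding can be combined with the *Round-and-Approx* (R&A) method of Bansal, Caprara and Sviridenko [2], which gives the ratio $1+\ln(3/2)$. They also gave lower bounds for rounding based algorithms and predicted further applications of the method.

Approximation schemes for other shapes restrict the variety of the shapes. Miyazawa et al. [19] treat circles, and Chagas, Dell'Arriva and Miyazawa [7] treat fat convex objects of a constant number of shapes, both with slightly enlarged bins. The closest work to ours is by Dell'Arriva, de Oliveira Silva and Miyazawa [10]. They give an APTAS under translations, without enlarged bins, for polygons that are well approximated by grid cells and split into $O(1)$ chains under containment. They note that for general non-convex objects, reductions to bounding boxes give only factors that depend on the fatness.

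Without fatness, constant factors are known in special cases. For convex polygons of diameter at most $1/10$ under translations, Kurpisz and Suter [18] improved a bound of Aamand et al. [1] to 5.09. Gerlach, Hennies and Kleist [14] treat certain classes of L-shapes.

**Our Results.** Let $D(S)$ denote the diameter of $S$. A *$(\theta,\delta)$-sector of $S$* is a closed circular sector of angle $\theta$ and radius $\delta D(S)$ that is contained in $S$. We consider three classes of pieces, with fixed parameters $\delta>0$ and $\theta$.

- **Convex class.** Each piece $S$ is convex and contains a disk of radius $\delta D(S)$. The bin is the unit square.
- **Obtuse class.** Here $\pi/2<\theta<\pi$, and every point of a piece is the apex of one of its $(\theta,\delta)$-sectors. The bin is any fixed polygon.
- **Right-angled class.** Each piece has a compact connected family of $(\pi/2,\delta)$-sectors whose apexes cover it. (A sector is identified with its apex and direction.) The bin is any fixed polygon.

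The obtuse class is defined by the usual interior cone condition. A polygon whose interior angles all exceed $\theta$ satisfies it for small enough $\delta$. The right-angled class admits rectilinear pieces, and its connectivity requirement excludes arbitrarily narrow necks.

**THEOREM 1.1.** *Fix one of the three classes, its parameters, the bin and $\epsilon>0$. With or without rotations, there is a deterministic polynomial time algorithm with asymptotic approximation ratio*

- *$1+\ln 4+\epsilon$ for the convex and obtuse classes, and*
- *$1+\ln 6+\epsilon$ for the right-angled class, where $1+\ln 6<2.792$.*

To our knowledge, these are the first ratios for any of the three classes that do not depend on $\delta$. No containment relation between pieces is assumed. The running time and the additive term depend on the fixed data. Part of this dependence comes from a compactness argument and is not explicit. With arbitrary rotations, the output coordinates are algebraic numbers.

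The difficulty is that irregular pieces can interlock exactly, so that any enlargement of one piece destroys the packing. There is also no order along which to apply linear grouping. We instead study the *limits* of feasible bins. We show that every limit splits into four groups (six in the right-angled class), each of which can be made strictly disjoint. For non-convex pieces the groups come from coloring the contact graph. Convex pieces can form large cliques at sharp corners, so we slide them apart. Compactness then gives a finite list of layouts that serves all instances, and R&A reduces the loss from 4 to $1+\ln 4$.

Small pieces can interlock just as large ones do, so they cannot be packed greedily. We apply R&A separately at each scale and show that the losses do not accumulate.

Our next result shows that the factor 4 is exact for the obtuse class. A *rounding to $q$ shapes* chooses $q$ compact sets, which may depend on the instance. It replaces each piece by one of these sets that contains a translate of the piece.

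**THEOREM 1.2.** *Consider translations and unit square bins. There are $\theta>\pi/2$ and $\delta>0$ such that, for every $m$, the obtuse class has an instance with $\mathrm{Opt}=m$, and all diameters at least 1, for which every rounding to $q$ shapes needs at least $4(m-q)$ bins.*

Finally, we give a lower bound for all polynomial time algorithms.

**THEOREM 1.3.** *For every $\epsilon>0$ there are a simple polygon $B$ and parameters $\theta>\pi/2$, $\delta>0$ with the following property. Unless P=NP, no polynomial time algorithm packs the obtuse class into copies of $B$ by translations with asymptotic ratio below $1+1/e-\epsilon$.*

Thus, for the obtuse class under translations, the best ratio that holds for all bins and parameters lies between 1.367 and 2.387.

**Organization.** Section 2 contains the preliminaries. Section 3 adapts R&A to layouts. Section 4 constructs the layouts and proves Theorem 1.1 for large pieces. Section 5 proves the lower bounds. The Appendix extends the algorithm to pieces of all sizes.

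## 2 Preliminaries

We write $|S|$ for the area of $S$. Two sets *touch* if they intersect, and *overlap* if their interiors intersect. Constants may depend on the class and the bin.

### 2.1 Area bounds

The first lemma follows from a standard porosity argument.

**LEMMA 2.1.** *There is $\kappa>0$ such that every piece satisfies $|S|\ge\kappa D(S)^2$. For every $\epsilon>0$ there is $r>0$ such that, for every piece $S$, the points within distance $rD(S)$ of $S$ have area at most $(1+\epsilon)|S|$.*

*Proof.* Scale so that $D(S)=1$. Each $x\in S$ lies in a convex subset of $S$ that contains a disk of some fixed radius $\rho$. This subset is $S$ itself or a sector. The first claim follows. Shrinking the subset towards $x$ shows that, for every $s\le1$, $S$ contains a disk of radius $\rho s$ within distance $s$ of $x$.

Enclose $S$ in a unit square. Subdivide it recursively into $q\times q$ children, where $q\ge 12/\rho$ is a multiple of 3. We claim that every square, of side $s$ say, has a child disjoint from $\partial S$. If its central square of side $s/3$ misses $S$, this is clear. Otherwise the square contains a disk of radius $\rho s/3$ that lies in $S$, and some child lies in the interior of this disk.

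Hence the squares of depth $k$ that meet $\partial S$ have total area at most $(1-q^{-2})^k$. The points outside $S$ and within distance $q^{-k}$ of it have at most nine times this area. Choose $k$ so that this is at most $\epsilon\kappa$. ∎

**LEMMA 2.2.** *Pieces of diameter at most $c$ and total area $A$ can be packed by translations, in polynomial time, into at most $4A/(\kappa c^2)+1$ squares of side $c$.*

*Proof.* Enclose each piece $S$ in a square whose side has the form $c2^{-k}$ and lies in $[D(S),2D(S))$. These squares have total area at most $4A/\kappa$. When placed in dyadic cells in order of decreasing size, they fill every square of side $c$ except possibly the last. ∎

### 2.2 Configuration LP

Fix $\gamma>0$, and call a piece *large* if its diameter is at least $\gamma$. In Sections 3 and 4 all pieces are large. A bin then holds at most $N=\lfloor |B|/(\kappa\gamma^2)\rfloor$ pieces.

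A *configuration* is a set of pieces of the instance $I$ that fits in one bin. Whether at most $N$ given polygons fit in a given polygonal region is a first-order statement over the reals. It has a constant number of variables and polynomials of constant degree. So it can be decided, and a placement found, in polynomial time [5]. We can therefore list all configurations and solve

$$z=\min\Big\{\sum_C x_C\ :\ \sum_{C\ni i}x_C=1\ \ (i\in I),\quad x\ge0\Big\}.\tag{2.1}$$

For a nonempty instance, $1\le z\le\mathrm{Opt}(I)$.

## 3 R&A Framework for Layouts

A *layout* is a finite set of pairwise disjoint rational polygonal subsets of $B$, called *slots*. We use a layout by placing at most one piece in each slot.

**DEFINITION 1.** *The large pieces of a class are $\chi$-roundable if there is a finite family $\mathcal L$ of layouts, independent of the instance, such that every configuration can be placed in $\chi$ layouts from $\mathcal L$, with repetitions allowed.*

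The slots form a constant number of shapes. Rounding the pieces to them therefore loses a factor of at most $\chi$. The next theorem is the argument of [2, 4] in the form that we need. The family $\mathcal L$ is built into the algorithm.

**THEOREM 3.1.** *If the large pieces are $\chi$-roundable, then a deterministic polynomial time algorithm packs them into $(1+\ln\chi)z+O(\sqrt z)$ bins.*

*Proof.* Let $x$ be an optimal solution of (2.1). For each configuration $C$, find by enumeration a placement in $\chi$ layouts. Let $w_L$ be the sum of $x_C$ over all uses of layout $L$. Let $y_{is}$ be the sum of $x_C$ over the configurations whose placement puts piece $i$ in slot $s$. Then

$$\sum_L w_L=\chi z,\qquad \sum_s y_{is}=1,\qquad \sum_i y_{is}\le w_L\quad(s\in L).$$

Draw $T=\lceil z\ln\chi\rceil$ configurations independently, choosing $C$ with probability $x_C/z$. Open one bin for each and discard repeated pieces. Let $R$ be the set of pieces not drawn. A piece lies in $R$ with probability $(1-1/z)^T\le1/\chi$.

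The remaining demand for slot $s\in L$ is $Y_s=\sum_{i\in R}y_{is}$, and $\mathbb E Y_s\le w_L/\chi$. Changing one draw changes $Y_s$ by at most $N$. Exposing the draws one at a time therefore gives $\mathrm{Var}(Y_s)\le N^2T$. There are $O(1)$ slots, so

$$\Phi=\sum_s (Y_s-\mathbb E Y_s)^2$$

has expectation $O(z)$.

The function $\Phi$ is quadratic in the indicators of the events $i\in R$. The probability that $k$ further draws miss both $i$ and $i'$ is $\big(1-\sum_{C\cap\{i,i'\}\neq\emptyset}x_C/z\big)^k$. So the conditional expectations of $\Phi$ can be computed, and we can fix the draws one by one to ensure $\Phi=O(z)$.

Now open $k_L=\lceil w_L/\chi+\sqrt\Phi\,\rceil$ copies of each layout $L$. Since $Y_s\le k_L$ for all $s\in L$, the values $y_{is}$ assign $R$ fractionally to the available slots. By integrality of flows, there is an integral assignment that uses only pairs with $y_{is}>0$. For each such pair the piece fits in the slot. The number of bins is at most

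$$T+\sum_L k_L\le z\ln\chi+z+O(\sqrt z).\qquad∎$$

## 4 Rounding the Pieces to $O(1)$ Shapes

### 4.1 Technique

A *body* is a compact connected set of diameter at least $\gamma$ that satisfies the condition defining the class. It need not be a polygon. A *body packing* is a tuple of at most $N$ bodies in $B$, no two of which overlap.

**LEMMA 4.1.** *For each $n\le N$, the body packings with $n$ members form a compact space in the Hausdorff metric.*

*Proof.* The nonempty compact subsets of $B$ form a compact space. So it suffices to show that a limit $(K_1,\dots,K_n)$ of body packings is a body packing.

Connectedness and convexity pass to the limit, and diameters converge. By taking subsequences of disks or of sectors, the disk and sector conditions pass to the limit as well. For the right-angled class, take a Hausdorff limit of the connected families of sectors. It is again compact and connected, and its apexes cover the limit set.

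It remains to exclude overlaps. Call a set a *part* of $K_i$ if it is a limit, along a subsequence, of sectors of the approximating bodies. In the convex class, the only part is $K_i$ itself. The interiors of the parts form an open dense subset of $K_i$. So if $K_i$ and $K_j$ overlap, a part of one overlaps a part of the other.

An interior point of a limit of convex sets is eventually interior to those sets. To apply this to two parts along the same subsequence, first pass to a subsequence on which the compact set of all sectors of each approximating body converges. Then every part is a limit along this whole subsequence. The approximating bodies would therefore overlap, a contradiction. ∎

A vector $v$ is *safe* for a body $K$ if $(U\cap B)+v\subseteq B$ for some neighborhood $U$ of $K$. The zero vector is always safe. If $B$ is the unit square, a sufficiently short vector is safe provided that it has no outward component at any side that $K$ touches.

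A family of bodies is *loose* if its members can be made pairwise disjoint by arbitrarily short safe translations. Pairwise disjoint bodies form a loose family. The union of two loose families is loose if no member of one touches a member of the other.

**LEMMA 4.2.** *If every body packing can be partitioned into $\chi$ loose families, then the large pieces are $\chi$-roundable.*

*Proof.* Take a body packing $P=(K_1,\dots,K_n)$, such a partition, and safe vectors $v_i$ that make each family disjoint. Choose rational polygonal sets $V_i$ that contain $K_i+v_i$ in their interiors and are disjoint within each family. The slots $V_i\cap B$ form $\chi$ layouts.

If a body packing $(K'_1,\dots,K'_n)$ is close enough to $P$, then $K_i'+v_i\subseteq V_i$. Since $v_i$ is safe, also $K_i'+v_i\subseteq B$. So these $\chi$ layouts serve a whole neighborhood of $P$. By Lemma 4.1, finitely many such neighborhoods cover all body packings. Every placed configuration is a body packing, so their layouts form the required family $\mathcal L$. ∎

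Only translations were applied to the placed pieces. The lemma therefore holds in all three variants of the problem.

### 4.2 Non-convex pieces

The *contact graph* of a body packing joins two bodies if they touch. We use two coloring theorems. Every planar graph is 4-colorable [20]. Every graph that can be drawn with each edge crossed at most once is 6-colorable [6]. The passage from regions and contact points to a planar bipartite graph is familiar from map graphs [8].

**LEMMA 4.3.** *The contact graph of a body packing is 4-colorable in the obtuse class and 6-colorable in the right-angled class.*

*Proof.* A body may be pinched to a point, so we work with its *lobes*, the connected components of its interior. A sector of a body with its apex in a lobe has its interior in that lobe. So the areas of the lobes are bounded from below, and there are finitely many. Their closures cover the body.

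Let $x$ be a point in the closure of a lobe $\Lambda$. Take sectors with apexes in $\Lambda$ tending to $x$. A limit of these is a sector with apex $x$ whose interior lies in $\Lambda$. Distinct lobes are disjoint. Hence $x$ lies in the closures of at most three lobes in the obtuse class, and at most four in the right-angled class.

For each two lobes whose closures meet, choose one common point of the closures. We do this also for lobes of the same body. Let $H$ be the bipartite graph that joins each chosen point to the lobes whose closures contain it.

The graph $H$ is planar. Indeed, each such point can be reached from the lobe along the bisector of a sector. A lobe is open and connected, so it contains a polygonal tree leading to all its chosen points. Contracting each tree, apart from those endpoints, gives $H$.

In the obtuse class, replace each chosen point of degree two by an edge, and each of degree three by a triangle. This preserves planarity, and gives the graph in which two lobes are adjacent when their closures meet. The lobes of one body induce a connected subgraph, because the body is connected. Contracting these subgraphs gives the contact graph, which is therefore planar.

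In the right-angled class each body has a single lobe. This is because the interiors of a connected family of sectors have a connected union, and that union is dense in the body. Treat points of degree two and three as before. Replace each point of degree four by a 4-cycle with two crossing diagonals. This draws the contact graph with at most one crossing per edge. ∎

Each color class consists of pairwise disjoint bodies, and so is loose.

### 4.3 Convex pieces

Here $B$ is the unit square. Many sharp corners can meet at one point, so the chromatic number of the contact graph depends on $\delta$. We separate the bodies by motion.

We use the following theorem of Guibas and Yao [15]. Given finitely many non-overlapping convex polygons and a direction $u$, they can be numbered so that every line directed by $u$ meets their interiors in increasing order. It extends to convex bodies by taking sufficiently close inscribed polygons.

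**LEMMA 4.4.** *Let $F$ be a family of non-overlapping convex bodies in the unit square. Suppose that no member touches the top side, and that every member touching the left side also touches the right side. Then $F$ is loose. The same holds after any rotation or reflection of the square.*

*Proof.* Call a member *wide* if it touches the left side. For touching members $K,K'$, let $\mathcal N(K,K')$ be the set of unit vectors $\nu$ with $\langle\nu,x\rangle\le\langle\nu,x'\rangle$ for all $x\in K$ and $x'\in K'$. This set is a nonempty closed arc, possibly a single point. Translating $K$ by $v$ and $K'$ by $v'$ makes them disjoint whenever $\langle\nu,v'-v\rangle>0$ for some $\nu$ in the arc.

If one of the two is wide, the arc contains no horizontal vector. So there is $\mu>0$ such that $|\nu_y|\ge\mu$ on all such arcs. Choose $u=(-\xi,1)$ with $0<\xi<\mu/|F|$ such that $u$ is not orthogonal to an endpoint of any arc. Number the members $K_1,K_2,\dots$ by the theorem of Guibas and Yao. For small $\lambda>0$ put

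$$v_i=\begin{cases}\lambda i\,(0,1)&\text{if $K_i$ is wide,}\\ \lambda i\,u&\text{otherwise.}\end{cases}$$

These vectors are safe.

Let $K_i$ and $K_j$ touch, with $i<j$. We claim that some $\nu\in\mathcal N(K_i,K_j)$ has $\langle\nu,u\rangle>0$. If a line directed by $u$ meets both interiors, it meets that of $K_i$ first, and every $\nu$ in the arc works. Otherwise the arc contains a vector orthogonal to $u$. This vector is not an endpoint of the arc, so a nearby vector works.

If neither body is wide, then $\langle\nu,v_j-v_i\rangle=\lambda(j-i)\langle\nu,u\rangle>0$. If one is wide, then $\langle\nu,u\rangle>0$ and $\xi<\mu$ force $\nu_y\ge\mu$. Hence $\langle\nu,v_j-v_i\rangle\ge\lambda(\mu-|F|\xi)>0$. ∎

**LEMMA 4.5.** *In the convex class, every body packing can be partitioned into four loose families.*

*Proof.* Suppose first that no body touches all four sides. Let $\sigma_0,\dots,\sigma_3$ be the sides in cyclic order. Let $F_i$ consist of the bodies that miss $\sigma_i$ and that touch $\sigma_{i-1}$ if they touch $\sigma_{i+1}$. Each $F_i$ is loose by Lemma 4.4. A body that misses two consecutive sides $\sigma_i,\sigma_{i+1}$ lies in $F_i$. Any other body misses some $\sigma_i$ and touches both neighboring sides, so it lies in $F_i$ too. Thus the four families cover the packing.

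Now suppose that a body $Z$ touches all four sides. Name the corners $a=(0,0)$, $b=(1,0)$, $c=(1,1)$ and $d=(0,1)$. For each other body $K$, choose an open half-plane that contains the interior of $K$ and is disjoint from $Z$. This half-plane meets the square but contains no whole side, so it contains exactly one corner $p$. Put $K$ in the group $G_p$. Then $K$ lies in a right triangle cut off at $p$. We record three facts.

1. For adjacent corners $p,p'$, members of $G_p$ and $G_{p'}$ can touch only on the side $pp'$. Indeed, $Z$ has a point on this side, so the legs of the two triangles along it have total length at most 1.
2. For opposite corners $p,p'$, members of $G_p$ and $G_{p'}$ can touch only at the other two corners. The triangles lie in opposite halves of the square, and they cannot both be full halves because $Z$ has interior.
3. A member of $G_p$ can touch a side not incident with $p$ only at a corner $p'$ adjacent to $p$. We then say that it *reaches* $p'$. Its half-plane contains the rest of the side $pp'$, so $p'\in Z$ and $G_{p'}$ is empty.

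By fact 3, every reached corner has an unreached neighbor, so at most two corners are reached. Let $U_p$ be the members of $G_p$ that reach no corner. Let $T_p^{p'}$ be those that reach $p'$ and no other corner. Each of these families is loose by Lemma 4.4. For instance, the members of $U_a$ miss the top and right sides, while the members of $T_a^b$ miss the top side and all touch the right side.

Up to symmetry there are four cases. The unions below are loose by facts 1 and 2.

*No corner is reached.* Use $U_a\cup U_c$, $U_b\cup U_d$ and $\{Z\}$.

*Only $b$ is reached.* Use $U_a\cup T_c^b$, $U_c\cup T_a^b$, $U_d$ and $\{Z\}$.

*The corners $b$ and $c$ are reached.* Only $G_a$ and $G_d$ are nonempty. The members of $G_a$ miss the top side, and those of $G_d$ miss the bottom side. Use the members of $G_a$ that touch the left side, the members of $G_d$ that touch the left side, the rest of $G_a\cup G_d$, and $\{Z\}$. Lemma 4.4 applies to the first two families and to each half of the third.

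*The corners $b$ and $d$ are reached.* Two of the families are $T_a^b\cup T_c^d$ and $T_a^d\cup T_c^b$. If no body reaches both corners, the other two are $U_a\cup U_c$ and $\{Z\}$.

Otherwise some body $Z'$ reaches both, say $Z'\in G_a$. Then $Z$ and $Z'$ both contain the diagonal $bd$ and lie on opposite sides of it. No third body contains an inner point of this diagonal. So $Z'$ is unique, no member of $U_a$ touches $Z$, and no member of $U_c$ touches $Z'$. The other two families are $U_a\cup\{Z\}$ and $U_c\cup\{Z'\}$. ∎

Lemmas 4.2, 4.3 and 4.5, together with Theorem 3.1, give the following.

**THEOREM 4.1.** *Let $\chi=4$ for the convex and obtuse classes, and $\chi=6$ for the right-angled class. For every fixed $\gamma>0$, the pieces of diameter at least $\gamma$ are $\chi$-roundable. For every fixed $\epsilon>0$, they can be packed in polynomial time into $(1+\ln\chi+\epsilon)z+O(1)$ bins.*

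In particular, the configuration LP for such pieces has asymptotic integrality gap at most $1+\ln\chi$. The Appendix derives Theorem 1.1 from Theorem 4.1.

## 5 Lower Bounds

Only translations are allowed in this section. In each construction the pieces have a bounded number of vertices, and their interior angles are bounded below by a constant larger than $\pi/2$. Their edge lengths, and the distances between non-adjacent edges, are at least a constant fraction of the diameter. They therefore lie in one obtuse class.

### 5.1 Rounding based algorithms

*Proof of Theorem 1.2.* A *joint* is a simple polygon cut into two halves by a polygonal path. The path winds so that the first half has, along it, edges with each of the outer normals $(\pm1,0)$ and $(0,\pm1)$. One further edge of the path is called the *key*.

Suppose the first half is shifted relative to the second by a short nonzero vector. This vector has positive inner product with one of the four normals. So the halves overlap near the midpoint of the corresponding edge.

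Place six disjoint joints in the interior of the unit square, one for each pair $\{i,j\}\subset\{1,2,3,4\}$. Give one half to $i$ and the other to $j$. Choose $0<\eta<1/10$ small enough that two properties hold:

- Every nonzero relative shift of maximum norm at most $2\eta$ makes the halves of a joint overlap near one of these midpoints.
- Every half contains an axis-parallel square of side $3\eta$ in its interior.

For each $i$, choose one interior point of the square within distance $\eta$ of $(0,0)$ and one within distance $\eta$ of $(1,1)$. Take all eight points distinct and outside the joints. Connect the two points and the three halves belonging to $i$ by thin corridors, forming a polygon $P_i$. Since $K_4$ is planar, the corridors of different polygons can be kept disjoint. Bevel the corners slightly so that all angles exceed $\pi/2$.

For a small *tag* $t>0$, replace a middle portion of every key by a zigzag with two new inner vertices, at normal offsets $+t$ and $-t$. Make the same change on both halves of the joint, and call the resulting polygons $P_i(t)$. The instance consists of $P_1(t),\dots,P_4(t)$ for $m$ distinct tags. The four pieces with one tag fit in one bin.

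Any placement of $P_i(t)$ in the square differs from its original position by at most $\eta$ in each coordinate. So two pieces with the same index $i$ always overlap, and $\mathrm{Opt}=m$. If $i\ne j$, the joint forces $P_i(t)$ and $P_j(t')$ into their original relative position. There they overlap at one of the two zigzag vertices unless $t=t'$. Thus two pieces can share a bin only if they have the same tag.

Consider a rounding to $q$ shapes, and suppose that a shape $X$ shares a bin with a shape $X'$. Every piece rounded to $X$ then fits in a bin with a fixed piece rounded to $X'$. So all pieces rounded to $X$ have the same tag. Hence at most $q$ tags have a piece that shares its bin. The pieces of the other tags occupy at least $4(m-q)$ bins. ∎

### 5.2 Polynomial time algorithms

We use Feige's hardness result for maximum coverage in the following form.

**THEOREM 5.1 ([11]; see [12, 17]).** *For every $\epsilon>0$ there are constants $s,g$ for which the following is NP-hard. The input is a universe of $sm$ elements and $m$ groups, each consisting of $g$ subsets of size $s$. Distinguish between two cases:*

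- *(Yes) Some choice of one set from each group partitions the universe.*
- *(No) Any $m$ of the sets cover at most $(1-1/e+\epsilon)sm$ elements.*

*Proof of Theorem 1.3.* By repeating sets we may assume $g\ge6$. Put $W=(s+1)g$ and $\varphi(x)=-1+\tfrac12\,\mathrm{dist}(x,\mathbb Z)$. Let $O$ be the octagon with vertices

$$(0,0),\ (1,0),\ (2,1),\ (2,3),\ (1,4),\ (0,4),\ (-1,3),\ (-1,1).$$

The bin $B$ is the union of the *corridor* $\{0\le x\le W+g-1,\ \varphi(x)\le y\le0\}$ and the *pockets* $O+(ig,0)$ for $i=1,\dots,s$. It is a simple polygon that depends only on $\epsilon$.

Give the elements distinct rational tags $t_u\in(0,1)$. Let $k_u$ be the piecewise linear function on $[0,1]$ that takes the values

$$0,\quad \frac{1+t_u}{100},\quad \frac{2-t_u}{100},\quad 0$$

at $0,\frac13,\frac23,1$. It is concave, and $k_u\le k_{u'}$ holds pointwise only if $u=u'$. There are two kinds of pieces.

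- For each element $u$, the *leaf* is the convex polygon $O\cup\{0\le x\le1,\ -k_u(x)\le y\le0\}$.
- For each group, the *slider* is obtained from $\{0\le x\le W,\ \varphi(x)\le y\le0\}$. First bevel its four end corners slightly to make them obtuse. Number the sets of the group $j=0,\dots,g-1$. If $u$ is the $i$-th element of set $j$, lower the top side over $[ig-j,\,ig-j+1]$ by the profile $k_u$. These intervals do not overlap.

The top side of a slider has height 0 at $x=1,\dots,W-1$. The gaps between pockets have width at least 3, so the slider cannot be shifted upwards. Its teeth reach depth $-1$, so it cannot be shifted downwards, and the teeth must sit in the valleys of the corridor. Its only placements are therefore the shifts by $(j,0)$ with $j\in\{0,\dots,g-1\}$. In particular, a bin holds at most one slider.

Next consider a leaf in the bin, with vertical shift $v$. The depth of the corridor and the height of the pockets give $-1<v\le0$. The part of the leaf above the line $y=0$ is connected, so it lies in one pocket. If $v<0$, the leaf has width $1+2|v|$ on this line, while the pocket opens with width 1. Hence $v=0$, and the leaf fills its pocket exactly. A bin thus holds at most $s$ leaves.

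If a slider has shift $j$, a leaf fits in pocket $i$ exactly when its element is the $i$-th element of set $j$. In the Yes case, $m$ bins therefore suffice. In the No case, the sliders occupy $m$ bins, which together hold at most $(1-1/e+\epsilon)sm$ leaves. The other leaves need at least $(1/e-\epsilon)m$ further bins.

An algorithm with asymptotic ratio below $1+1/e-\epsilon$ distinguishes the two cases once $m$ exceeds a constant. Smaller instances can be solved by enumeration. ∎

## 6 Final Remarks

Our results do not improve the ratio for axis-parallel rectangles, for which the rounding of [16] loses much less than 4. For general convex pieces we do not know whether 4 is the best rounding factor, nor whether 6 is best for the right-angled class.

For the obtuse class, Theorem 1.2 shows that a better rounding factor cannot improve Theorem 1.1. Closing the gap between $1+1/e$ and $1+\ln4$ will need a different use of the configuration LP or a stronger reduction. It is also open whether non-convex pieces with arbitrarily sharp corners admit a ratio independent of the angle.

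## A Appendix: Proof of Theorem 1.1

The decomposition into well separated levels follows [3, 10, 19]. Those algorithms lose almost nothing within a level. Here each level loses a factor $\alpha=1+\ln\chi$, and we must check that this factor is paid only once. The reason is that the space wasted at one level remains available to the next.

Scale so that $B$ contains a unit square, and let $m=\mathrm{Opt}(I)$. The constants hidden in $O(\epsilon)$ depend only on the class and on $B$. Those in $O(1)$ may also depend on $\epsilon$.

### A.1 Classification of pieces

Let $0<\epsilon<1/2$ and $h=\lceil1/\epsilon\rceil$. Choose $\eta\le\epsilon$, the reciprocal of an integer, so small that

- Lemma 2.1 holds with $r=2\eta$, and
- the points within distance $2\eta$ of $\partial B$ have area at most $\epsilon|B|$.

For $i\ge1$, *band* $i$ consists of the pieces with $\eta^{2i+2}<D(S)\le\eta^{2i}$. For some $t\in\{1,\dots,h\}$, the bands $i_j=t+(j-1)h$, $j\ge1$, have total area at most $\epsilon m|B|$. We choose the $t$ with the least area. By Lemma 2.2, the pieces of these bands fit in $O(\epsilon)m+1$ separate bins.

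The other pieces form *levels*. Level $I_0$ contains those with $D(S)>\eta^{2t}$. For $j\geq1$, level $I_j$ contains those between bands $i_j$ and $i_{j+1}$. Put $c_j=\eta^{2i_j+1}$. Then $c_j/c_{j+1}$ is a constant integer, and

$$\eta^{2h}c_j<D(S)\le\eta c_j\quad(S\in I_j),\qquad c_j<\eta D(S)\quad(S\in I_0\cup\dots\cup I_{j-1}).\tag{A.1}$$

The number of levels is polynomial in the input length. Let $A_j$ be the total area of $I_0\cup\dots\cup I_{j-1}$.

### A.2 Packing each level

For $j\ge1$, let $\mathrm{Opt}_j$ be the least number of squares of side $c_j$ that can hold $I_j$.

**LEMMA A.1.** $c_j^2\,\mathrm{Opt}_j\le(1+16\epsilon/\kappa)\,m|B|-A_j+c_j^2$.

*Proof.* Lay a randomly shifted grid of side $c_j$ over the bins of an optimal packing. By (A.1), a piece of $I_j$ crosses a grid line with probability at most $2\eta$. Fix a shift for which the crossing pieces have area at most $2\epsilon m|B|$.

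Call a cell *good* if it lies in its bin and touches no piece of an earlier level. The good cells have total area at most $m|B|-A_j$. We keep the pieces of $I_j$ that lie inside good cells where they are.

A piece inside any other cell lies entirely within distance $2c_j$ of the bin boundary or of a piece of an earlier level. It does not overlap that earlier piece. By (A.1) and the choice of $\eta$, such pieces have total area at most $\epsilon m|B|+\epsilon A_j\le2\epsilon m|B|$.

Thus pieces of total area at most $4\epsilon m|B|$ remain. Pack them by Lemma 2.2. ∎

Apply Theorem 4.1 with $\gamma=\eta^{2h}$ to $I_0$ and the bin $B$. For $j\ge1$, scale $I_j$ by $1/c_j$ and apply the theorem with the unit square as the bin. This is allowed because the conditions on pieces are invariant under scaling. We obtain packings of $I_0$ into $M_0$ bins and of $I_j$ into $M_j$ squares of side $c_j$, where

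$$M_0\le(\alpha+\epsilon)m+O(1),\qquad M_j\le(\alpha+\epsilon)\mathrm{Opt}_j+O(1).$$

The additive constant is the same for all $j\geq1$.

### A.3 Complete packing

Let $M$ be the least integer with $M\ge M_0$ and

$$(1-\epsilon)M|B|\ \ge\ (1+\epsilon)A_j+c_j^2M_j\qquad\text{for every level }j\ge1.\tag{A.2}$$

Open $M$ bins and place $I_0$ in them. In each bin draw a grid of side $c_1$. Call a cell *available at level 1* if it lies in the bin and overlaps no piece of $I_0$.

For $j=1,2,\dots$, translate the $M_j$ packed squares of $I_j$ into distinct cells available at level $j$. Then subdivide all cells available at level $j$, whether used or not, into cells of side $c_{j+1}$. Those that overlap no piece of $I_j$ are available at level $j+1$.

Cells that cross the boundary of a bin cost at most $\epsilon|B|$ of its area. By (A.1) and Lemma 2.1, the cells discarded because of a piece $S$ have total area at most $(1+\epsilon)|S|$. Each piece causes such a loss only once. So the cells available at level $j$ have total area at least

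$$(1-\epsilon)M|B|-(1+\epsilon)A_j.$$

By (A.2) there are at least $M_j$ of them, and the procedure packs every level.

### A.4 Analysis

By Lemma A.1 and $c_j\le1$, the right side of (A.2) is at most

$$(1+\epsilon)A_j+(\alpha+\epsilon)\big(m|B|-A_j\big)+O(\epsilon)m|B|+O(1).$$

Since $\alpha\ge1$, this is at most $(\alpha+O(\epsilon))m|B|+O(1)$, uniformly in $j$. Therefore $M\le(\alpha+O(\epsilon))m+O(1)$. The bins used in Section A.1 add $O(\epsilon)m+1$.

For the running time, we store unused cells without subdividing them, and subdivide one only when a smaller cell is needed. Each level needs at most as many cells as it has pieces. Obtaining one cell takes at most one subdivision per level, and each subdivision creates a constant number of cells. The whole procedure therefore runs in polynomial time. Rescaling $\epsilon$ completes the proof of Theorem 1.1. ∎
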